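# Explicit Fully Dynamic Embedding into ℓ_p with Near-Optimal Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding of a changing graph can be kept in a vector index only if few of its vectors change. Banihashem et al. (2025) proved that some update sequences force $\Omega(n)$ changes per update, and therefore maintained their embedding implicitly. We show that one explicit algorithm makes a nearly optimal number of changes on *every* sequence. Let $\mathrm{OPT}_D$ be the least number of changes with which distortion $D$ can be maintained offline, in any target metric space. Our online algorithm embeds into $\ell_p^{O(\log n)}$ with expected distortion $O(D\log n)$ and makes $O(D^2\log^6(n\Phi))\cdot\mathrm{OPT}_D$ changes in expectation, where $\Phi$ is the aspect ratio. For $p\le 2$ this distortion is optimal for every $D$. Against offline embeddings into ultrametrics, we lose only a constant factor in distortion. We also show that embeddings can need polynomially more changes than distance labels, and we give nearly matching bounds for this gap.

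## 1. Introduction

A metric embedding replaces the vertices of a graph by points in a simple space, where they can be hashed, indexed and clustered. The static theory is well understood. Every $n$-point metric embeds into $\ell_p$ with distortion $O(\log n)$ (Bourgain, 1985), and expanders show that this is tight for $p\le2$ (Linial et al., 1995). The same upper bound holds in expectation for random non-contractive embeddings into ultrametrics, or hierarchical trees (Bartal, 1996; Fakcharoenphol et al., 2004).

When the graph changes, each vertex whose image moves must be reinserted into every data structure built on the embedding. The number of such moves is the *recourse*. It can be kept small when distances change in only one direction. Banihashem et al. (2024) maintain an explicit $\ell_p$ embedding under weight increases. Dorkofikis & Probst Gutenberg (2026) maintain tree embeddings with expected distortion $O(\log n)$ and total recourse $\tilde O(n)$ under only insertions or only deletions.

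For fully dynamic graphs, the known results on explicit maintenance are negative. Toggling a bridge between two cliques forces $\Omega(n)$ moves per update (Banihashem et al., 2024), even if distortion is measured in expectation (Banihashem et al., 2025). The latter paper therefore uses the dynamic trees of Forster et al. (2021) to maintain an *implicit* embedding, which computes a vector on request. This gives fast updates, but no control over how many stored vectors become stale.

The bridge example shows that hard sequences exist. It does not tell us what is possible on other sequences. We ask whether an online algorithm can maintain a stable explicit embedding whenever the input admits one, and we prove that it can. The guarantee is one of *competitive recourse*, in the sense of Bhattacharya et al. (2023). To our knowledge, it is the first such guarantee for metric embeddings.

### 1.1. Our Results

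The input is an arbitrary sequence of metrics $d_1,\dots,d_T$ on $n$ vertices, with nonzero distances in $[1,\Phi]$. This covers edge insertions, deletions and reweightings, singly or in batches. We write $\mathrm{OPT}_D$ for the least expected recourse of a non-contractive embedding with expected distortion $D$. This benchmark knows the future and may choose any target metric space. We write $\mathrm{OPT}^{\rm ult}_D$ when the target must be an ultrametric. Section 2 gives formal definitions.

**Theorem 1.1.** *For every $D\ge1$ and $p\in[1,\infty]$, a randomized online algorithm (Algorithm 1) explicitly maintains $\rho_t:V\to\mathbb R^{O(\log n)}$ with the following guarantees on every input sequence.*

- ***Distortion.*** *At each time, $\rho_t$ is non-contractive with high probability, and for all $u,v$,*
$$\mathbb E\|\rho_t(u)-\rho_t(v)\|_p\le O(D\log n)\,d_t(u,v).$$
- ***Recourse.*** *The expected recourse is $O(D^2\log^6(n\Phi))\cdot\mathrm{OPT}_D$.*

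*With a different parameter, the algorithm has expected distortion $O(D)$ and expected recourse $O(D^2\log^4(n\Phi))\cdot\mathrm{OPT}^{\rm ult}_D$ whenever $\mathrm{OPT}^{\rm ult}_D$ is finite. Both statements also hold with an ultrametric as the algorithm's target, in which case the embedding is always non-contractive.*

For example, suppose that $d_t$ always $D$-approximates the distances among $n$ points of an unknown metric space, and that these points jump $J$ times in total. Then the recourse is $\tilde O(D^2(n+J))$, however many edges are updated. The algorithm is not told which points jump.

Like the bridge lower bound, Theorem 1.1 concerns the number of changes. The work per update is polynomial in $n$, $\Phi$ and $D$. We do not obtain sublinear update time.

The distortion bound cannot be improved.

**Proposition 1.2.** *Let $p\in[1,2]$ and $D\ge 1$. Suppose an algorithm maintains an $\ell_p$ embedding that is non-contractive with probability at least $3/4$ at each time, with expected recourse at most $C(n,\Phi,D)\cdot\mathrm{OPT}_D$ for some function $C$. Then its expected distortion is $\Omega(D\log n)$.*

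Finally, we ask what makes $\mathrm{OPT}_D$ large. The bridge argument uses one fact: if a distance changes by a large factor, one of its endpoints must be updated. As Banihashem et al. (2025) note, this also applies to distance labels. Let $\mathrm{LAB}_D$ be the least recourse of a distance labeling with stretch $D$. Embeddings face a further obstruction, whose size we determine.

**Theorem 1.3.** *Let $r\ge1$ be an integer.*

1. *For every integer $D\ge3$ and infinitely many $n$, there is a sequence of $O(n)$ edge updates with $\mathrm{LAB}_D=O(r^2n)$ and*
$$\mathrm{OPT}_\alpha=\Omega\big(4^{-r}n^{1+1/r}\big)\quad\text{for all }\alpha<\tfrac16(D/2)^r.$$
2. *For every $D\ge 1$ and every sequence, $\mathrm{OPT}_{D^{2r+2}}=O(rn^{1/r})\cdot\mathrm{LAB}_D$.*

### 1.2. Overview of Techniques

**Natural candidates.** Rebuilding whenever the embedding fails can cost $n$ moves when one would suffice. Rerunning a static construction with a fixed seed reacts to constant-factor fluctuations that the optimum ignores. Moving only vertices whose distances have changed substantially must fail, by Theorem 1.3.

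**A convex relaxation.** At each scale $2^i$, we give every vertex a probability distribution over nearby centers. Low distortion is then a convex constraint, and recourse becomes $\ell_1$ movement. It is natural to correct violated constraints by entropic projections, as in Bhattacharya et al. (2023). However, two vertices at distance $1$ must have top-scale distributions that agree to within about $1/\Phi$. The competitive ratio of that method is linear in the inverse accuracy, so it would be polynomial in $\Phi$.

**Using the embedding as its own basis.** We write the distributions at scale $2^i$ as a sum of layers. Layer $j$ has amplitude proportional to $2^{j-i}$ and is smoothed using the algorithm's own clusters at scale $2^j$. Every feasible solution has such an expansion. In these coordinates, a violated distortion constraint is violated by a large relative margin, so mirror descent corrects it cheaply.

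**Controlling the feedback.** Each correction changes the clusters, and hence the basis at all larger scales. Even a constant-factor loss per scale would compound to $\mathrm{poly}(\Phi)$. We therefore let a scale use only the scales well below it, which makes the total influence of a basis change a contraction. One potential function then pays for the corrections and for the changes of basis.

**Lower bound.** We nest $r$ intervals, each switching between the two ends of its parent. A switch alters distances to the switching point by a factor of at most $D$, so its label can stay. In a metric target, the triangle inequality multiplies these errors across levels.

## 2. Preliminaries

**Notation.** Let $n=|V|\ge2$, $\Phi\ge2$ and $L=\lceil\log_2\Phi\rceil$. The closed ball in the current metric is $N(v,r)$. An unmarked norm $\|\cdot\|$ is the sum of the absolute values of all entries of a vector or array. The unit vector at $v$ is $e_v$. We set
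$$\mathrm{clip}_r(z)=\frac{rz}{\max\{r,\|z\|\}}.$$
This is the radial retraction onto a ball, so it is $2$-Lipschitz. High probability means $1-n^{-a}$ for any desired constant $a$.

**Embedding.** A *scheme* for $d_1,\dots,d_T$ is a random finite metric space $Y$ together with random maps $\rho_t:V\to Y$. It has *distortion* $D$ if, for all $t,u,v$,
$$d_Y(\rho_t(u),\rho_t(v))\ge d_t(u,v)\ \text{ always},\qquad \mathbb E\,d_Y(\rho_t(u),\rho_t(v))\le D\,d_t(u,v).$$
A *move* is a pair $(v,t)$ with $t\ge2$ and $\rho_t(v)\ne\rho_{t-1}(v)$. The *recourse* is the number of moves plus $n$ for the initial placement. $\mathrm{OPT}_D$ is the infimum of the expected recourse over schemes of distortion $D$. For $\mathrm{OPT}^{\rm ult}_D$ we require $Y$ to be an ultrametric. Appendix B.3 treats benchmarks that are non-contractive only with probability $3/4$.

A *labeling* of stretch $D$ is defined like a deterministic scheme, except that $d_Y$ may be any symmetric function. $\mathrm{LAB}_D$ is the least recourse of such a labeling.

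**Dynamic model.** The sequence is fixed by an oblivious adversary. After seeing $d_t$, the algorithm reports every vector that changes. For graphs, we follow Banihashem et al. (2025) and place different components at a large finite distance, here $\Phi$. We treat real arithmetic as exact.

## 3. Fully Dynamic Embedding

The algorithm maintains the following object deterministically and rounds it with fixed random bits.

**Definition 3.1** (fractional hierarchy). An *$(r,\beta)$-hierarchy* for a metric $d$ is a family $P$ of probability vectors $P^i_v\in\mathbb R^V$, for $0\le i\le L$ and $v\in V$. We require that $P^0_v=e_v$, that $P^i_v$ is supported on $N(v,r2^i)$, and that for all $u,v$,
$$S_P(u,v):=\sum_{i=0}^L2^i\|P^i_u-P^i_v\|\le\beta\,d(u,v).$$
A sequence of hierarchies has *movement* $\mathrm{mov}(P)=nL+\sum_{t\ge2}\|P_t-P_{t-1}\|$.

Offline schemes yield hierarchies of small movement. The proof is in Appendix C.

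**Lemma 3.2.** *(a) An ultrametric scheme with distortion $D$ and expected recourse $R$ yields $(1,4D)$-hierarchies $P_t$ for $d_t$ with $\mathrm{mov}(P)\le6LR$. (b) For an absolute constant $c$, we have $\mathrm{OPT}^{\rm ult}_{cD\log n}\le2\,\mathrm{OPT}_D$.*

Our main technical result is that hierarchies can be tracked online.

**Lemma 3.3.** *Let $\beta\ge2$, and let $P_t$ be any $(1,\beta)$-hierarchy for $d_t$, for each $t\le T$. Algorithm 1, which knows $\beta$ but not $P$, computes $(2,8\beta)$-hierarchies $Q_t$ for $d_t$ with*
$$\mathrm{mov}(Q)=O(\beta^2\log^3(n\Phi))\cdot\mathrm{mov}(P).$$
*It performs $\mathrm{poly}(n,\Phi,\beta)$ steps per update.*

**Parameters.** Set $\Lambda=2\ln(n+1)$, $\tau=1/48$ and $\kappa_y=1152\beta L$. Let $s$ be the least integer with
$$\varepsilon:=12\beta2^{-s}\le\frac1{480(4\Lambda\kappa_y+1)},\tag{1}$$
and set $\kappa_x=2^{s+7}=O(\beta^2L\Lambda)$. Then $s\ge3$, $\varepsilon\le1/96$ and $\kappa_x\ge\kappa_y$.

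For $1\le i\le L$, let $h(i)=\max\{i-s,0\}$. For $0\le j<h(i)$, define the amplitude $R_{ij}=12\beta2^{j-i}$. Summing geometric series gives
$$\sum_jR_{ij}\le\varepsilon\ \text{ for each }i,\qquad\sum_iR_{ij}\le\varepsilon\ \text{ for each }j.\tag{2}$$

**State.** A *state* $\xi$ consists of *blocks*, each a vector in the unit $\ell_1$ ball of $\mathbb R^V$. There is a block $x^i_a$ for each $1\le i\le L$ and $a\in V$. There is a block $y^{ij}_{ab}$ for each $1\le i\le L$, $0\le j<h(i)$ and $a,b\in V$. We write $\xi_B$ for a generic block, and let $\kappa_B$ be $\kappa_x$ or $\kappa_y$ according to its type.

The block $x^i_a$ is *admissible* if it is supported on $N(a,2^i)$. The block $y^{ij}_{ab}$ is admissible if it is supported on $N(a,2^i)\cup N(b,2^i)$. A state is admissible if all its blocks are.

**Decoding.** Every state determines nonnegative vectors $Q^i_v$ of norm at most $1$, by induction on $i$. Start with $Q^0_v=e_v$. From levels already decoded, define
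$$A_j(v,a)=\sum_c\frac{Q^j_v(c)\,Q^j_a(c)}{\sum_uQ^j_u(c)},\qquad H_j(v;a,b)=A_j(v,a)\,A_{j+1}(v,b),$$
with $0/0=0$. Thus $A_j$ averages over the fractional clusters of level $j$. It is symmetric, its row $v$ sums to $\|Q^j_v\|\le1$, and $A_0=I$. Writing $h=h(i)$, set
$$f^i_v=x^i_v+\sum_aA_h(v,a)\,\mathrm{clip}_\tau(x^i_a-x^i_v)+\sum_{j<h}R_{ij}\sum_{a,b}H_j(v;a,b)\,y^{ij}_{ab},\tag{3}$$
$$Q^i_v=\big|\mathrm{clip}_1(2f^i_v)\big|.$$
The absolute value is coordinatewise. The map $f^i_v\mapsto Q^i_v$ is $4$-Lipschitz, and $Q^i_v$ is a probability vector whenever $\|f^i_v\|\ge1/2$.

We also need a linear version of (3). Hold the matrices of the current state fixed. For a state $\zeta$ with blocks $\tilde x,\tilde y$, put
$$F^i_v(\zeta)=\sum_aA_h(v,a)\,\tilde x^i_a+\sum_{j<h}R_{ij}\sum_{a,b}H_j(v;a,b)\,\tilde y^{ij}_{ab}.$$

The *weight* $\mu_B$ of an $x$-block is $1$. The weight of $y^{ij}_{ab}$ is
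$$\mu^{ij}_{ab}=R_{ij}\Big(\frac1n+\sum_vH_j(v;a,b)\Big).$$
Every $A_j$ has row and column sums at most $1$, so
$$\sum_a\mu^{ij}_{ab}\le2R_{ij},\qquad\sum_b\mu^{ij}_{ab}\le2R_{ij}.\tag{4}$$

**Correction steps.** We use a signed, shifted entropy and its Bregman divergence:
$$\psi(z)=2\sum_c\Big[\big(|z_c|+\tfrac1n\big)\ln(1+n|z_c|)-|z_c|\Big],$$
$$\mathrm{Br}(z,z')=\psi(z)-\psi(z')-\langle\nabla\psi(z'),z-z'\rangle.$$
Given a nonzero linear functional $g(\zeta)=\sum_B\langle g_B,\zeta_B\rangle$, let $\eta=\min_{B:g_B\neq0}\mu_B/\|g_B\|_\infty$. A *step along $g$* simultaneously replaces each block by
$$\xi'_B=\arg\min_z\big\{\eta\langle g_B,z\rangle+\mu_B\kappa_B\,\mathrm{Br}(z,\xi_B)\big\},\tag{5}$$
where $z$ ranges over the admissible values of that block.

Three tests supply the functionals. Each sign vector is computed from the current state.

- **(T1) Low mass:** $\langle\mathbf 1,x^i_v\rangle<3/4$. Take $g(\zeta)=-\langle\mathbf 1,\tilde x^i_v\rangle$.
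- **(T2) Active clipping:** $A_{h(i)}(v,a)>0$ and $\|x^i_a-x^i_v\|>\tau$. Take $g(\zeta)=\langle\mathrm{sign}(x^i_a-x^i_v),\tilde x^i_a-\tilde x^i_v\rangle$.
- **(T3) High distortion:** $S_Q(u,v)>8\beta\,d_t(u,v)$. Take
$$g(\zeta)=\sum_{i=1}^L2^i\big\langle\mathrm{sign}(f^i_u-f^i_v),\,F^i_u(\zeta)-F^i_v(\zeta)\big\rangle.$$

**Rounding.** Let $k=\Theta(\log n)$. For each $0\le i\le L$ and $c\in V$, draw $E_{i,c}\sim\mathrm{Exp}(1)$ and a uniform $\gamma_{i,c}\in\{\pm1\}^k$. These draws are independent and are made only once. Define
$$\pi^i(v)=\arg\min_c\frac{E_{i,c}}{Q^i_v(c)},\qquad\rho(v)=32k^{-1/p}\sum_{i=0}^L2^i\gamma_{i,\pi^i(v)}.\tag{6}$$

**Algorithm 1:** Explicit dynamic embedding with parameter β.

```
1  Function Init():
2      Set every block to 0, and draw E and γ
3  Function Update(d_t):
4      Zero every coordinate outside its block's admissible support
5      loop
6          Decode the state
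7          if no instance of (T1), (T2) or (T3) holds then exit the loop
8          Take g from an instance of the lowest-numbered test that holds
9          Perform the step (5) along g
10     Evaluate (6) and report every vector that changed
```

## 4. Analysis

We prove Lemma 3.3 and then deduce Theorem 1.1.

**Locality.** We first check the support condition.

**Lemma 4.1.** *In an admissible state, $Q^i_v$ is supported on $N(v,2^{i+1})$, and $A_i(v,a)>0$ implies $d_t(v,a)\le2^{i+2}$.*

*Proof.* The second claim follows from the first, since $A_i(v,a)>0$ means that the supports of $Q^i_v$ and $Q^i_a$ meet. We prove the first by induction, the case $i=0$ being trivial. If $h(i)=0$, then $f^i_v=x^i_v$. Otherwise, all indices $a,b$ with a nonzero coefficient in (3) lie within $2^{h(i)+2}\le2^i$ of $v$. Admissibility adds at most $2^i$. ∎

**Stability of decoding.** The next lemma controls the feedback between scales. It does not involve the input metric.

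**Lemma 4.2.** *Let $\xi,\xi'$ be any two states, with decodings $Q,Q'$ and weights $\mu,\mu'$. Put $m=\sum_B\mu_B\|\xi_B-\xi'_B\|$. Then*
$$\|Q-Q'\|\le40m,\qquad\sum_B|\mu_B-\mu'_B|\le240\,\varepsilon m.$$

*Proof.* Let $\delta_j=\|Q^j-Q'^j\|$ and $\delta=\sum_j\delta_j$, so $\delta_0=0$. The matrix $A_j$ is the sum of $z\otimes z/\|z\|$ over the columns $z=(Q^j_v(c))_v$. For nonzero $z,z'$,
$$\Big\|\frac{z\otimes z}{\|z\|}-\frac{z'\otimes z'}{\|z'\|}\Big\|\le\|z-z'\|+\|z'\|\,\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le3\|z-z'\|.$$
The same bound is immediate if a column is zero. Rows of the matrices $A_j$ have norm at most $1$, so
$$\|A_j-A'_j\|\le3\delta_j,\qquad\|H_j-H'_j\|\le3(\delta_j+\delta_{j+1}).$$
By (2), it follows that
$$\sum_{i,j}R_{ij}\|H_j-H'_j\|\le6\varepsilon\delta.\tag{7}$$

We pass from $f$ to $f'$ in two stages. First change the blocks in (3), keeping the matrices of $\xi$. Summed over $i$ and $v$, the first two terms change by at most $5\|x-x'\|$, because clipping is $2$-Lipschitz and $A_h$ has row and column sums at most $1$. The third term changes by at most the contribution of the $y$-blocks to $m$. This stage costs at most $5m$.

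Next change the matrices. The clipped vectors have norm at most $\tau$, and the $y$-blocks have norm at most $1$. Each positive value of $h(i)$ occurs for only one $i$. So this stage costs at most $3\tau\delta+6\varepsilon\delta\le\delta/8$.

Hence $\delta\le4(5m+\delta/8)$, which gives $\delta\le40m$. The bound on the weights now follows from (7). ∎

**Margin of a violated test.** A $(1,\beta)$-hierarchy $P$ for $d_t$ defines a *reference state* $\xi^*$ by
$$x^{*i}_a=P^i_a,\qquad y^{*ij}_{ab}=\mathrm{clip}_1\big((P^i_a-P^i_b)/R_{ij}\big).\tag{8}$$
This state is admissible, and it does not depend on the algorithm's state.

**Lemma 4.3.** *Let $g$ be chosen in Line 8, and put $G=\sum_B\|g_B\|_\infty/\kappa_B$. Then $g\ne0$ and $g(\xi)-g(\xi^*)\ge4G$.*

*Proof.* In each case we show that the margin $g(\xi)-g(\xi^*)$ is positive and at least $4G$. We use the bound $\|P^i_a-P^i_b\|\le\beta2^{-i}d_t(a,b)$ throughout.

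For (T1), the margin exceeds $1/4$, and $G=1/\kappa_x$.

For (T2), we have $a\ne v$, so $h(i)=i-s>0$. Lemma 4.1 gives $\|P^i_a-P^i_v\|\le4\beta2^{-s}\le\tau/2$. The margin therefore exceeds $\tau/2=1/96$, while $4G=8/\kappa_x\le1/128$.

For (T3), no instance of (T1) or (T2) holds. Hence every $f^i_w$ has norm at least $3/4-\tau-\varepsilon\ge1/2$. So all $Q^i_w$ are probability vectors and all $A_j$ are stochastic. The clipping in (3) is inactive, which gives $F^i_w(\xi)=f^i_w$.

We claim that $F^i_w(\xi^*)=P^i_w$. If $H_j(w;a,b)>0$, Lemma 4.1 gives $d_t(a,b)\le12\cdot2^j$, so $\|P^i_a-P^i_b\|\le R_{ij}$. The clipping in (8) is thus inactive on every term that occurs. Viewing $P^i$ as a matrix with rows $P^i_w$, we get
$$F^i(\xi^*)=A_hP^i+\sum_{j<h}(A_j-A_{j+1})P^i=A_0P^i=P^i.$$

Let $S=S_Q(u,v)$. Level $0$ contributes $2$ to both $S$ and $S_P(u,v)$. Therefore
$$g(\xi)=\sum_{i\ge1}2^i\|f^i_u-f^i_v\|\ge\frac{S-2}4,\qquad g(\xi^*)\le\beta\,d_t(u,v)-2<\frac S8-2.$$
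The margin exceeds $S/8$.

It remains to bound $G$. Put $\Delta_j=\|Q^j_u-Q^j_v\|$. The definitions give
$$\|A_j(u,\cdot)-A_j(v,\cdot)\|\le\Delta_j,\qquad\|H_j(u;\cdot,\cdot)-H_j(v;\cdot,\cdot)\|\le\Delta_j+\Delta_{j+1}.$$
The sum of $\|g_B\|_\infty$ over the $x$-blocks is thus at most $\sum_i2^i\Delta_{h(i)}\le2^{s+1}S$. Over the $y$-blocks it is at most
$$\sum_i\sum_{j<h(i)}12\beta2^j(\Delta_j+\Delta_{j+1})\le18\beta LS.$$
Dividing by $\kappa_x$ and $\kappa_y$ respectively gives $G\le S/64+S/64$. ∎

**The regularizer.** We have $\partial_c\psi=2\,\mathrm{sign}(z_c)\ln(1+n|z_c|)$ and $\partial_c^2\psi=2/(|z_c|+1/n)$. On the unit ball, $\|\nabla\psi\|_\infty\le\Lambda$. So $\mathrm{Br}$ is $2\Lambda$-Lipschitz in its first argument and is at most $4\Lambda$. Since $\sum_c(|z_c|+1/n)\le2$, Cauchy–Schwarz gives $w^\top\nabla^2\psi(z)\,w\ge\|w\|^2$. Hence $\mathrm{Br}(z,z')\ge\frac12\|z-z'\|^2$.

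We recall the standard mirror descent estimate (Beck & Teboulle, 2003). Let $z'$ minimize $\langle\theta,\cdot\rangle+\mathrm{Br}(\cdot,z)$ over a closed convex subset of the ball that contains $z$ and $z^*$. First-order optimality gives
$$\mathrm{Br}(z^*,z')-\mathrm{Br}(z^*,z)\le\langle\theta,z^*-z'\rangle-\mathrm{Br}(z',z).$$
Applying this with $z$ in place of $z^*$, and then with $z^*$ itself, yields
$$\|z'-z\|\le\|\theta\|_\infty,\qquad\mathrm{Br}(z^*,z')-\mathrm{Br}(z^*,z)\le-\langle\theta,z-z^*\rangle+\tfrac12\|\theta\|_\infty^2.\tag{9}$$

**Proof of Lemma 3.3.** Consider the potential
$$\Theta=\sum_B\mu_B\big(\kappa_B\,\mathrm{Br}(\xi^*_B,\xi_B)+\|\xi_B\|\big)\ge0,$$
with the weights of the current state. Let $P_0$ vanish on levels $i\ge1$, with $P_0^0=I$. Initially $\xi=\xi^*=0$, so $\Theta=0$.

*The reference moves.* At the start of update $t$, replace $P_{t-1}$ by $P_t$ in (8). Let $\nu^i_a$ be the norm of the change in $P^i_a$. The block $y^{*ij}_{ab}$ changes by at most $2(\nu^i_a+\nu^i_b)/R_{ij}$. By (4), the weighted change of these blocks, for fixed $i$ and $j$, is at most $8\sum_a\nu^i_a$. Thus $\Theta$ rises by at most
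$$2\Lambda(\kappa_x+8L\kappa_y)\,\|P_t-P_{t-1}\|.\tag{10}$$

*The algorithm moves.* Consider one execution of Line 4 or Line 9, and define $m$ as in Lemma 4.2. First hold the weights fixed.

In Line 4, $\xi^*$ vanishes on every erased coordinate. The divergence is a sum of nonnegative coordinate terms, and the affected terms become zero. The norm terms lower $\Theta$ by $m$.

In Line 9, apply (9) with $\theta=\eta g_B/(\mu_B\kappa_B)$. This gives $m\le\eta G$. By Lemma 4.3 and the inequality $\eta\|g_B\|_\infty\le\mu_B$, the potential changes by at most
$$-4\eta G+\tfrac12\eta G+m\le-\eta G-m.$$

Now update the weights. Only those of $y$-blocks change, and each multiplies a quantity in $[0,4\Lambda\kappa_y+1]$. By Lemma 4.2 and (1), this raises $\Theta$ by at most $m/2$. So every operation lowers $\Theta$ by at least $m/2$, and every step lowers it by at least $\eta G$.

*Termination.* The block that attains the minimum defining $\eta$ shows that $\eta G\ge\min_B\mu_B/\kappa_B\ge1/(n\Phi\kappa_x)$. By (2) and (4), we always have $\Theta=O(nL\Lambda\kappa_x)$. The loop therefore ends after $\mathrm{poly}(n,\Phi,\beta)$ steps. At that point no test holds. The $Q^i_v$ are then probability vectors, as in Lemma 4.3, and by Lemma 4.1 they form a $(2,8\beta)$-hierarchy.

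*Movement.* An operation changes $Q$ by at most $40m$, which is at most $80$ times the drop in $\Theta$. Summing (10) over $t$ gives
$$\sum_{t\ge2}\|Q_t-Q_{t-1}\|\le160\Lambda(\kappa_x+8L\kappa_y)\,\mathrm{mov}(P)=O(\beta^2L\Lambda^2+\beta L^2\Lambda)\,\mathrm{mov}(P).$$
Since $nL\le\mathrm{mov}(P)$, the lemma follows. ∎

**Rounding to a tree.** The first rule in (6) is exponential-clock rounding (Buchbinder et al., 2013; cf. Kleinberg & Tardos, 2002). Two probability vectors $q,q'$ both select a point $c$ of their common support with probability
$$\Big(\sum_{c'}\max\Big\{\frac{q(c')}{q(c)},\frac{q'(c')}{q'(c)}\Big\}\Big)^{-1}\ge\frac{\min\{q(c),q'(c)\}}{\sum_{c'}\max\{q(c'),q'(c')\}}.$$
Summing over $c$, they agree with probability at least $(2-\|q-q'\|)/(2+\|q-q'\|)$. So they disagree with probability at most $\|q-q'\|$.

Let $\pi(v)=(\pi^0(v),\dots,\pi^L(v))$. The hierarchies $Q_t$ do not depend on the clocks. Hence the expected recourse of $\pi$, and so of $\rho$, is at most $\mathrm{mov}(Q)$.

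Give $V^{L+1}$ the ultrametric $U$ in which two distinct sequences are at distance $8\cdot2^i$, where $i$ is the largest index at which they differ. Fix $u\ne v$, and let $i$ be this index for $\pi(u)$ and $\pi(v)$. It exists because $\pi^0$ is the identity. If $i<L$, then $u$ and $v$ share a center at level $i+1$, so $d_t(u,v)\le8\cdot2^i$. If $i=L$, then $d_t(u,v)\le\Phi\le2^L$. Thus $\pi$ is non-contractive. Moreover,
$$\mathbb E\,U(\pi(u),\pi(v))\le8S_Q(u,v)\le64\beta\,d_t(u,v).$$

**From the tree to ℓ_p.** We adapt the heavy-edge noise argument of Banihashem et al. (2025). Fix $\pi$, and let $u,v,i$ be as above. Put
$$Z=\sum_{j\le i}2^j\big(\gamma_{j,\pi^j(u)}-\gamma_{j,\pi^j(v)}\big).$$
Each coordinate of $Z$ has absolute value at most $4\cdot2^i$. Hence $\|\rho(u)-\rho(v)\|_p\le16\,U(\pi(u),\pi(v))$.

Now condition on all signs except $\gamma_{i,\pi^i(u)}$. Each coordinate of $Z$ independently takes one of two equally likely values, which are $2^{i+1}$ apart. So it has absolute value at least $2^i$ with probability at least $1/2$. By Hoeffding's inequality, at least $k/4$ coordinates do so, except with probability $e^{-k/8}$. In that case
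$$\|\rho(u)-\rho(v)\|_p\ge32\cdot4^{-1/p}\cdot2^i\ge U(\pi(u),\pi(v))\ge d_t(u,v).$$
Taking $k=\lceil8(a+2)\ln n\rceil$ makes this hold for all pairs with probability at least $1-n^{-a}$.

**Proof of Theorem 1.1.** Run the algorithm with $\beta=4D$. Lemmas 3.2(a) and 3.3, followed by rounding, give expected distortion $O(D)$ and expected recourse $O(D^2\log^4(n\Phi))\cdot\mathrm{OPT}^{\rm ult}_D$, for both $\pi$ and $\rho$. To compete with $\mathrm{OPT}_D$, replace $D$ by $cD\log n$ and apply Lemma 3.2(b). ∎

## 5. Lower Bound

We prove the first part of Theorem 1.3. The second part is in Appendix B.1.

Consider a set of *resets* $(v,t)$ with $t\ge2$. Call it *valid* if $d_t(u,v)/d_{t'}(u,v)\in[1/D,D]$ whenever $u\neq v$ and neither is reset in $(t,t']$. The moves of a labeling form a valid set. Conversely, given a valid set, label each vertex by its name and its last reset time. Decode two labels as the largest distance between their vertices while both labels are in use. This labeling has stretch $D$. So $\mathrm{LAB}_D$ is $n$ plus the least size of a valid set.

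**The graph.** Let $K\ge2$ be even, and put $w_j=D^{r-j}$. Take groups $M_{-1}$ and $M_0$ of size $K^r$, and groups $M_j$ of size $K^{r+1-j}$ for $1\le j\le r$. Then $3K^r\le n\le4K^r$. Each group $M_j$ is a star with unit edges and hub $m_j$.

Join the pair $I_0=(m_{-1},m_0)$ by an edge of weight $w_0$. Bits $b_1,\dots,b_r$ determine the other edges. If $I_{j-1}=(a_0,a_1)$, join $m_j$ to $a_{b_j}$ with weight $w_j$ and to $a_{1-b_j}$ with weight $w_{j-1}$. Set $I_j=(a_{b_j},m_j)$. The route through $m_j$ is longer than the edge $I_{j-1}$, so later hubs never shorten distances among earlier groups.

**The updates.** There are phases $z=0,\dots,K^r-1$. In phase $z$, the bit $b_j$ is the parity of the $j$-th most significant of the $r$ base-$K$ digits of $z$. A transition to the next phase has *type* $j$ if $j$ is the most significant digit that changes. It is carried out as follows.

1. Delete the two attaching edges of each of $m_r,\dots,m_{j+1}$, in this order.
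2. Raise the short edge of $m_j$ to $w_{j-1}$, and then lower its other edge to $w_j$.
3. Attach $m_{j+1},\dots,m_r$, in this order.

There are fewer than $K^j$ transitions of type $j$, each with $4(r-j)+2$ updates. The total is $O(K^r)=O(n)$.

**Labels are cheap.** At every update of a type-$j$ transition, reset all of $M_{j+1},\dots,M_r$. This makes at most $\sum_jK^j\cdot4r\cdot2K^{r-j}=8r^2K^r$ resets.

To check validity, note that distances within a group, and between $M_{-1}$ and $M_0$, never change. Let $v\in M_j$ with $j\ge1$, and let $u$ lie in an earlier group. Over any run of updates that do not reset $v$, the graph on the earlier groups is fixed. The hub $m_j$ stays attached to both ends of $I_{j-1}$, with weights in $[w_j,w_{j-1}]$, and no hub creates a shortcut. Hence $d_t(u,v)\in[c+w_j,\,c+Dw_j]$ for a fixed $c\ge0$. The set is valid, and $\mathrm{LAB}_D=O(r^2n)$.

**Embeddings are expensive.** Suppose a scheme of distortion $\alpha$ has expected recourse $R\le K^{r+1}/(2\cdot4^r)$. Independently of the scheme, choose a uniform representative of each group, and a uniform phase $z_0$ among those whose digits are all even.

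For a binary word $\omega$ of length at most $r$, put $z(\omega)=z_0+\sum_{j\le|\omega|}\omega_jK^{r-j}$. The bits of this phase are $\omega$ followed by zeros. Let $X(\omega)$ be the target distance, in phase $z(\omega)$, between the representatives of the two groups joined by $I_{|\omega|}$. Then
$$X(\emptyset)\ge D^r,\qquad\mathbb EX(\omega)\le3\alpha\quad\text{if }|\omega|=r.$$

Let $|\omega|=j-1<r$, and let $I_{j-1}=(a_0,a_1)$ be the pair determined by $\omega$. Call $\omega$ *spoiled* if the representative of $M_j$, or that of the group of $a_1$, moves between phases $z(\omega0)=z(\omega)$ and $z(\omega1)$. If $\omega$ is not spoiled, the triangle inequality gives
$$X(\omega)\le X(\omega0)+X(\omega1).$$

Fix a move of the scheme. It falls between these two phases with probability at most $K^{r-j}/(K/2)^r$. Independently, it concerns one of the two representatives with probability at most $K^{-(r+1-j)}$. So $\omega$ is spoiled with probability at most $2^rR/K^{r+1}$.

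There are fewer than $2^r$ such words, so with probability at least $1/2$ none is spoiled. In that case $D^r\le\sum_{|\omega|=r}X(\omega)$. Taking expectations gives $D^r/2\le3\alpha2^r$. Therefore $\alpha<\frac16(D/2)^r$ forces
$$R>\frac{K^{r+1}}{2\cdot4^r}\ge\frac{n^{1+1/r}}{32\cdot4^r}.\qquad∎$$

## 6. Conclusion

For polylogarithmic distortion and polynomial weights, knowing the future saves an explicit embedding only polylogarithmic factors in distortion and recourse. The main remaining question is whether the running time can also be made proportional to the number of updates plus $\mathrm{OPT}_D$, up to small factors. We also do not know whether the competitive ratio must depend on $D$ or on $\Phi$.

## A. Further Related Work

**Competitive recourse.** The closest work in method is that of Bhattacharya et al. (2023). They chase packing and covering constraints with ratio $O(\epsilon^{-1}\log(d/\epsilon))$, where $\epsilon$ is the permitted relative violation and $d$ is the row sparsity. They apply this to set cover, load balancing, matching and spanning trees. Our shifted entropy follows their work and that of Buchbinder et al. (2014). Bregman potentials against a moving reference appear in Herbster & Warmuth (2001). Bubeck et al. (2018) combine multiscale entropies with evolving trees, over a fixed metric. An et al. (2017) use exponential clocks to round stably in evolving metrics. What we add is the self-referential expansion (3) and its analysis in Lemmas 4.2 and 4.3.

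**Online embeddings.** In this model, points of a fixed metric arrive and are placed irrevocably (Indyk et al., 2010; Bartal et al., 2020; Newman & Rabinovich, 2023). The nested intervals of Section 5 are inspired by the recursive subdivisions in those lower bounds. Coester & Huang (2026) allow target distances to decrease, and also treat departures. In all of these works, the input distance between two points never changes.

**Labels and embeddings.** Filtser et al. (2020) compare the two representations in the static setting, by label size and dimension. Theorem 1.3 compares them by recourse.

## B. Omitted Proofs

### B.1. Proof of Theorem 1.3, Part 2

We use periodic rebuilding in the style of Bentley & Saxe (1980). Fix a smallest valid set of resets. Let $c_t$ count the resets up to time $t$, and put $K=\lceil n^{1/r}\rceil$. Time $1$ has *rank* $r$. For $t\ge2$, the rank is the largest $k\in\{0,\dots,r\}$ such that $(c_{t-1},c_t]$ contains a multiple of $K^k$, or $-1$ if $c_t=c_{t-1}$.

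We grow a metric space $Y$ so that, at each time $t$ of rank $k$,
$$D^{k+1}d_t(u,v)\le d_Y(\rho_t(u),\rho_t(v))\le D^{2r+1-k}d_t(u,v).\tag{11}$$
This gives distortion $D^{2r+2}$.

If $k=r$, map $V$ to a fresh copy of $(V,D^{r+1}d_t)$, placed far from the rest of $Y$. Otherwise, let $t'<t$ be the last time of rank greater than $k$. Let $W$ be the set of vertices not reset in $(t',t]$. We move only the vertices outside $W$.

A time in $(t',t)$ has rank at most $k$, so by the same rule it moved only vertices reset after $t'$. Thus $W$ has not moved since $t'$. By validity and (11) at time $t'$, the bounds (11) at time $t$ already hold on $W$.

Give each $v\notin W$ a new point. Join it to the current point of every other vertex $u$ by an edge of length $D^{2r+1-k}d_t(u,v)$, and take the shortest-path metric. If $W$ is empty, place the new points far from the old ones.

By the upper bound in (11) on $W$, no path through new points shortens an old distance. The new edges give the upper bound for all remaining pairs. A path between current points splits into new edges and old segments with both ends in $\rho_t(W)$. Each piece satisfies the lower bound in (11), so by the triangle inequality the whole path does.

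It remains to count moves. Times of rank $-1$ move nothing. For $k\ge0$, at most $c_T/K^k$ times $t\ge2$ have rank $k$. If $k<r$, each moves fewer than $K^{k+1}$ vertices, since $(c_{t'},c_t]$ contains no multiple of $K^{k+1}$. If $k=r$, each moves $n\le K^r$ vertices. The recourse is at most $n+(rK+1)c_T=O(rn^{1/r})\cdot\mathrm{LAB}_D$. ∎

### B.2. Proof of Proposition 1.2

Let $d$ be the metric of a constant-degree expander with unit weights. Repeatedly raise all weights to $D$, one edge at a time, and then lower them back to $1$. Since $d\le d_t\le Dd$, the fixed target $(V,Dd)$ shows that $\mathrm{OPT}_D=n$.

The algorithm's expected recourse is therefore bounded independently of $T$. For large $T$, there is a raising sweep during which no vertex moves, with probability at least $3/4$. Let $\rho$ be the embedding at the start of that sweep. With probability at least $1/2$, it is also non-contractive for $Dd$. If $\alpha$ is the expected distortion, then
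$$\tfrac12D\,d(u,v)\le\mathbb E\|\rho(u)-\rho(v)\|_p\le\alpha\,d(u,v).$$
For $p\le2$, finite $\ell_p$ metrics are $\ell_1$ metrics, and so are their averages. Embedding a constant-degree expander into $\ell_1$ requires distortion $\Omega(\log n)$ (Linial et al., 1995). Hence $\alpha=\Omega(D\log n)$. ∎

### B.3. Benchmarks That May Contract

The lower bound of Banihashem et al. (2025) allows an embedding that is non-contractive with probability only $3/4$ at each time. Suppose such an embedding has expected distortion $D$ and expected recourse $R$. Take $k=\lceil\log_4(2T)\rceil$ independent copies and add their distances. The product is non-contractive at all times with probability at least $1/2$. Conditioning on this event gives $\mathrm{OPT}_{2kD}\le2kR$. So Theorem 1.1 applies to these benchmarks too, with additional factors polylogarithmic in $T$.

## C. Constructing Fractional Hierarchies

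*Proof of Lemma 3.2(a).* Fix an outcome of the scheme. For $i\ge1$, the condition $d_Y(\rho_t(u),\rho_t(v))\le2^i$ defines an equivalence relation on $V$. Give $v$ the uniform distribution on its class at level $i$, and $e_v$ at level $0$. By non-contraction, the level-$i$ distribution is supported on $N(v,2^i)$.

The distributions of $u\ne v$ differ only at levels with $2^i\le d_Y(\rho_t(u),\rho_t(v))$. So the sum in Definition 3.1 is at most $4d_Y(\rho_t(u),\rho_t(v))$.

Process the moves one at a time, and fix a level. The distribution of the moving vertex changes by at most $2$. If it leaves a class $C$, each remaining member's distribution changes by $2/|C|$, for a total of at most $2$. The class it enters likewise contributes at most $2$. Hence a move costs at most $6L$ over all levels.

Let $P_t$ be the expectation of these vectors. By convexity, $P_t$ is a $(1,4D)$-hierarchy for $d_t$, and $\mathrm{mov}(P)\le6LR$. ∎

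*Proof of Lemma 3.2(b).* We use the theorem of Fakcharoenphol et al. (2004): every $N$-point metric has a random non-contractive embedding into an ultrametric with expected distortion $O(\log N)$.

Fix an outcome of a scheme of distortion $D$, and divide time into epochs. The first starts at $t_1=1$. The next start $t_{k+1}$ is the first time $t$ such that $(t_k,t]$ contains more than $n$ moves. Each epoch uses at most $2n$ points of $Y$.

Apply the theorem to the points of each epoch. Place the resulting ultrametrics at a common distance from each other that exceeds all their diameters. Their union is an ultrametric, and the composed scheme has distortion $O(D\log n)$. Within an epoch it makes no additional moves. Starting epoch $k+1$ costs $n$ moves, which we charge to the moves in $(t_k,t_{k+1}]$. The recourse therefore at most doubles. ∎
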